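# THE NUMBER OF SQUARE ROOTS NEEDED FOR UNCORRELATED LINEAR DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Goh, and Hung removed eigendecompositions and SVDs from uncorrelated linear discriminant analysis (ULDA), leaving square roots as its only irrational operations. This paper determines how many square roots are unavoidable in exact real arithmetic, when rational operations, comparisons, and constants are not counted. (i) For $k\ge3$ classes and $n\ge3k-4$ samples of dimension at least $k-1$, the worst-case number is exactly $\lfloor k/2\rfloor+1$. The lower bound covers every solution of the ULDA problem, and a minimum-norm solution attains it. (ii) When the ranks of the three scatter matrices are prescribed, the number needed for a minimum-norm solution is determined to within one. It is zero for affinely independent data. (iii) Under explicit rank conditions, every two additional columns in the transformation save exactly one square root, until only one is left. The optimal algorithm uses a number of rational operations exponential in $k$. A polynomial variant takes at most $(1/2+o(1))k$ square roots.

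**Key words.** uncorrelated linear discriminant analysis, square-root-free algorithms, lower bounds, quadratic forms

**AMS subject classifications.** 65F25, 68Q17, 62H30, 11E25

## 1. Introduction

Uncorrelated linear discriminant analysis (ULDA) maps labeled data to a small number of uncorrelated features that separate the classes as well as possible. It was introduced in [6] and extended to undersampled data in [13] by means of singular value decompositions. Chu, Goh, and Hung [2] parameterized all solutions of the underlying optimization problem. They showed that the minimum-norm solutions differ only by an orthogonal factor, and they computed one of them with four QR factorizations. Further QR-based methods for discriminant analysis appear in [3], [12].

The algorithm of [2] takes up to about $3n+k$ square roots for $n$ samples in $k$ classes. Postponing all normalizations, as in square-root-free orthogonalization [5], reduces this to $k-1$, one for each feature. We ask how much further the removal of irrational operations can go. The main contributions are the following.

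(i) If $k\ge3$, $n\ge3k-4$, and the data dimension is at least $k-1$, then $\lfloor k/2\rfloor+1$ square roots are necessary and sufficient in the worst case, whichever solution is returned. The free orthogonal factor in [2] can thus be used to remove about half of the normalizations, and no more.

(ii) For data with prescribed scatter ranks, a minimum-norm solution needs $\lceil\rho/2\rceil$ or $\lceil\rho/2\rceil+1$ square roots, where $\rho$ is given by (2) below. Both values occur.

(iii) Suppose that the within-class and total scatter matrices have the same, sufficiently large rank, and that the between-class rank is $q\ge2$. Then a solution with $q+e$ columns, $0\le e\le q$, needs exactly $\lceil(q-e)/2\rceil+1$ square roots.

As a by-product, an orthonormal basis of a $q$-dimensional subspace of $\mathbf R^N$ costs exactly $\lceil q/2\rceil+1$ square roots when $q\ge2$ and $N\ge3q-2$.

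Root extractions were counted by Shamos and Yuval [10] and by Pippenger [9] for prescribed algebraic functions. Here the algorithm may choose among a continuum of correct outputs.

The closest earlier result belongs to the theory of quadratic forms. When $\sqrt{-1}$ is available, a generic form of dimension $q$ becomes a sum of $q$ squares over an extension of degree $2^{\lceil q/2\rceil}$, and over no smaller one. This is a form of the known torsion index of the orthogonal groups; see Totaro [11]. That construction uses isotropic vectors and cannot be run in real arithmetic. We show that one additional real square root can replace $\sqrt{-1}$, and that this additional root is necessary. Our lower bounds use Springer's method of residues [7, Chap. VI] and theorems of Cassels [1] and Pfister [8]. We know of no earlier determination of the real count, either for ULDA or for orthonormalization.

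## 2. Uncorrelated LDA

Let the columns of $A\in\mathbf R^{m\times n}$ be divided into $k$ nonempty classes, and put $H=A(I-\mathbf 1\mathbf 1^T/n)$. Let $\mathcal R_b\subset\mathbf R^n$ consist of the vectors that have sum zero and are constant on each class. Let $\mathcal R_w$ consist of the vectors that have sum zero on each class. These spaces are orthogonal, with dimensions
$$p=k-1,\qquad w=n-k .$$
If $P_b$ and $P_w$ are the orthogonal projectors onto them, the scatter matrices are
$$S_b=HP_bH^T,\qquad S_w=HP_wH^T,\qquad S_t=HH^T .$$
The ULDA problem is
$$\max\ \operatorname{Trace}(G^TS_bG)\quad\text{subject to}\quad G^TS_tG=I_l. \tag{1}$$
As in [2], the number $l$ of columns of $G$ is free.

We call $(q,s,\gamma)=(\operatorname{rank}S_b,\operatorname{rank}S_w,\operatorname{rank}S_t)$ the *type* of $A$. We disregard the trivial case $q=0$. The possible types satisfy
$$1\le q\le p,\qquad 0\le s\le w,\qquad \max\{q,s\}\le\gamma\le\min\{q+s,m\}.$$
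Define
$$d=q+s-\gamma,\qquad \rho=\min\{q,\ n-1-q,\ k-1-q+2d\}. \tag{2}$$
Condition (33) of [2] is the case $d=0$.

Let $\mathcal R=\operatorname{range}(H^T)$, let $\Pi$ be the orthogonal projector onto $\mathcal R$, and put
$$\mathcal Y=\Pi\mathcal R_b,\qquad \mathcal Z=\mathcal R\cap\mathcal R_w,\qquad \mathcal Y_0=\mathcal R\cap\mathcal R_b .$$
Then $\mathcal Z$ is the orthogonal complement of $\mathcal Y$ in $\mathcal R$, and $\mathcal Y_0\subset\mathcal Y$. Since $\dim P_b\mathcal R=q$ and $\dim P_w\mathcal R=s$,
$$\dim\mathcal Y=q,\qquad\dim\mathcal Z=\gamma-q,\qquad\dim\mathcal Y_0=q-d .$$

The next lemma restates the parameterization of [2] in the form we need.

**Lemma 1** (see [2, Theorems 4 and 8]). *A matrix $G$ solves (1) if and only if $V=H^TG$ has orthonormal columns and $\mathcal Y\subset\operatorname{range}(V)$. If $V$ has orthonormal columns and $\mathcal Y\subset\operatorname{range}(V)\subset\mathcal R$, then $G=(H^T)^+V$ is a solution. When $V$ has $q$ columns, this solution has minimum Frobenius norm and minimum nuclear norm.*

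*Proof.* The constraint in (1) is $V^TV=I$. Since $\Pi V=V$, the objective is $\operatorname{Trace}(VV^T\Pi P_b\Pi)$. This is at most $\operatorname{Trace}(\Pi P_b\Pi)$, with equality exactly when $\operatorname{range}(V)$ contains $\operatorname{range}(\Pi P_b\Pi)=\mathcal Y$. The second assertion follows from $H^T(H^T)^+=\Pi$. By [2, Theorem 8], the minimum-norm solutions are the solutions with $q$ columns, all lying in $\operatorname{range}(S_t)$. ∎

An *algorithm* is a finite program that uses $+,-,\times,/$, comparisons, and square roots of nonnegative numbers, all exactly, and halts on each admissible input. It may contain real constants that depend on $m$ and the class sizes. In particular, fixed orthonormal bases of $\mathcal R_b$ and $\mathcal R_w$ are available, and we use them to identify $\mathcal R_b\oplus\mathcal R_w$ with $\mathbf R^p\oplus\mathbf R^w$.

A computation without square roots is called *rational*. Pseudoinverses, intersections, orthogonal complements, and unnormalized orthogonal bases can all be computed rationally.

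Fix a type and an integer $0\le e\le\gamma-q$. We write $\tau_e$ for the least $t$ such that some algorithm finds a solution of (1) with $q+e$ columns, for every $A$ of that type, using at most $t$ square roots.

## 3. New results

We first prove three lemmas. They lead to upper bounds (Theorem 5) and lower bounds (Theorem 6), which are combined in Theorem 7.

We write $\langle c_1,\dots,c_j\rangle$ for the diagonal quadratic form with these entries, $\perp$ for the external orthogonal sum, and $\cong$ for isometry. The following classical facts are used. All fields have characteristic zero.

* **(F1)** (Witt; [7, Chap. I].) Two isometric nonsingular diagonal forms are connected by a finite chain of steps, each of which replaces at most two entries by the entries of an isometric diagonal form.
* **(F2)** ([4, Chap. 3].) A valuation of a field $F$, with value group $\Gamma_0$ and residue field $L$, extends to every finite extension $K$. If the extension has value group $\Gamma$ and residue field $L'$, then $[K:F]\ge[\Gamma:\Gamma_0][L':L]$.
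* **(F3)** (Pfister [8]; [7, Chaps. X and XI].) Let $\sigma$ be a power of two. Every subfield of $\mathbf R$ has an extension $L$ in which $-1$ is a sum of $\sigma$ squares but of no fewer. Over such a field there is a $\sigma\times\sigma$ matrix $X$ with $X^TX=-I$.
* **(F4)** (Cassels [1].) The polynomial $x_1^2+\dots+x_N^2$ is not a sum of $N-1$ squares in $\mathbf R(x_1,\dots,x_N)$.

In a field containing $\sqrt{-1}$, every element is a sum of two squares. The next lemma is the real substitute for this fact.

**Lemma 2.** *Given any number $r$ of nonzero vectors $y_1,\dots,y_r\in\mathbf R^N$, one square root suffices to compute real numbers $\xi_i,\eta_i$ with*
$$\|y_i\|_2^2=\xi_i^2+\eta_i^2,\qquad i=1,\dots,r .$$

*Proof.* We may divide $c_i=\|y_i\|_2^2$ by the square of any known nonzero number. Division by $\|y_i\|_\infty^2$ brings it into $[1,N]$. After $O(r\log N)$ further divisions by $(1+1/r)^2$, we may assume that
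$$1\le\sqrt{c_i}<1+1/r .$$
For $\varepsilon\in\{\pm1\}^r$ define
$$\theta_\varepsilon=\sum_{j=1}^r\varepsilon_j\sqrt{c_j}-(r-1),\qquad a=-\prod_\varepsilon\theta_\varepsilon .$$
If all signs are positive, then $\theta_\varepsilon\ge1$. Otherwise
$$\theta_\varepsilon\le(r-1)(1+1/r)-1-(r-1)<0 .$$
Hence exactly $2^r-1$ factors are negative, and $a>0$.

Fix $i$ and regard the $\sqrt{c_j}$ as variables. The product of the factors with $\varepsilon_i=1$ is even in each variable other than the $i$th. It therefore equals $f_i+g_i\sqrt{c_i}$, where $f_i$ and $g_i$ are fixed integer polynomials in $c_1,\dots,c_r$. The product of the remaining factors is $f_i-g_i\sqrt{c_i}$. Thus
$$a=c_ig_i^2-f_i^2\qquad\text{for every } i .$$
In particular, $a$ can be computed rationally, and $a>0$ forces $g_i\ne0$. Take $\xi_i=f_i/g_i$ and $\eta_i=\sqrt a/g_i$. ∎

**Lemma 3.** (i) *Let $y,y'$ be nonzero orthogonal vectors with squared lengths $c,c'$, and let $c=\xi^2+\eta^2$ with $\xi,\eta$ known. An orthonormal basis of their span can be computed with one square root, and with none if $c=c'$.*

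(ii) *An orthonormal basis of a given $q$-dimensional subspace of $\mathbf R^N$ can be computed with at most $\lceil q/2\rceil+1$ square roots, using only rational constants.*

(iii) *Given orthonormal vectors in $\mathbf R^N$ can be completed rationally to an orthonormal basis. Consequently, an orthonormal basis of $\mathcal U\perp\mathbf R^j$ yields one of $\mathcal U$ rationally.*

*Proof.* For (i), put $\tilde y=\sqrt{c/c'}\,y'$ and take
$$(\xi y+\eta\tilde y)/c,\qquad(-\eta y+\xi\tilde y)/c . \tag{3}$$
For (ii), compute an orthogonal basis and apply Lemma 2. Then apply (i) to disjoint pairs, and normalize the remaining vector if $q$ is odd.

For (iii), let $u_i$ be the $i$th coordinate vector. A unit vector $v\ne u_i$ is mapped to $u_i$ by the reflection $I-2zz^T/z^Tz$ with $z=v-u_i$. This reflection is rational and fixes every vector orthogonal to both $v$ and $u_i$. A product of such reflections maps the given vectors to coordinate vectors, and its transpose is the required completion. For the last assertion, express the standard basis of $\mathbf R^j$ in the known orthonormal basis and complete it. ∎

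The next lemma supplies the lower bounds.

**Lemma 4.** *Let $L$ be a field, let $x=(x_1,\dots,x_M)$ be indeterminates, and let $T$ be a symmetric $\rho\times\rho$ matrix over $L[x]$ with nonzero diagonal entries, where $1\le\rho\le q$. Suppose that $T(x^0)=0$ for some $x^0\in L^M$, and that the nonzero polynomials among the $T_{ij}$, $i\le j$, have linearly independent differentials at $x^0$. Let $K$ be a finite extension of $L(x)$ such that*
$$Q^TQ=\operatorname{diag}(T,I_{q-\rho})\quad\text{for some } Q\in K^{(q+e)\times q}.$$

(i) *We have $[K:L(x)]\ge2^{\lceil(\rho-e)/2\rceil}$.*

(ii) *If $\rho=q\ge2$, $e\le q$, and $-1$ is not a sum of fewer than $q+e$ squares in $L$, then $[K:L(x)]\ge2^{\lceil(q-e)/2\rceil+1}$.*

*Proof.* Complete the nonzero $T_{ij}$, $i\le j$, by affine functions to a system of local coordinates $z_1,\dots,z_M$ at $x^0$, listing the off-diagonal entries first. Then $L[x]\subset L[[z]]$. Taking the lexicographically least exponent of a power series defines a valuation $v$ of $L(x)$ with value group $\mathbf Z^M$ and residue field $L$.

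In each leading principal minor of $T$, the product of the diagonal entries is the unique term of least value. Hence $T$ is congruent over $L(x)$ to $\operatorname{diag}(\pi_1,\dots,\pi_\rho)$, where the $v(\pi_i)=v(T_{ii})$ are distinct coordinate vectors of $\mathbf Z^M$. Transform $Q$ accordingly and complete its columns to an orthogonal basis of $K^{q+e}$. This gives
$$\langle\pi_1,\dots,\pi_\rho,1,\dots,1,\pi'_1,\dots,\pi'_e\rangle\cong\langle1,\dots,1\rangle \tag{4}$$
over $K$, with all $\pi_i'\ne0$.

Extend $v$ to $K$, with value group $\Gamma$ and residue field $L'$. Call the image of $v(c)$ in $\Gamma/2\Gamma$ the *class* of $c$. Let $j$ be the dimension of the kernel of the map
$$\mathbf F_2^{\rho}\to\Gamma/2\Gamma,\qquad(\delta_i)\mapsto\sum_i\delta_iv(\pi_i).$$
Each kernel vector, written with entries $0$ and $1$, gives an element $\frac12\sum_i\delta_iv(\pi_i)$ of $\Gamma$. These elements are distinct modulo $\mathbf Z^M$. By (F2),
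$$[K:L(x)]\ge2^j\,[L':L]. \tag{5}$$

We claim that the parity of the number of diagonal entries in any given class is an isometry invariant. By (F1), it suffices to consider $\langle a,b\rangle\cong\langle a',b'\rangle$. The determinants $ab$ and $a'b'$ have the same class. So if $a$ and $b$ have equal classes, then so do $a'$ and $b'$. If $a$ and $b$ have different classes, then $a'=a\xi^2+b\eta^2$ has the class of one of them, and $b'$ has the class of the other. This proves the claim.

Consequently, the entries of nonzero class on the left of (4) can be matched in pairs of equal class. At most $e$ of the $\pi_i$ are matched with one of $\pi'_1,\dots,\pi'_e$. Each of the others has class zero or is matched with another of $\pi_1,\dots,\pi_\rho$. These singletons and pairs give kernel vectors with disjoint supports. Therefore $j\ge\lceil(\rho-e)/2\rceil$, and (5) proves (i).

If $L'\ne L$, then (5) also proves (ii). Suppose that $L'=L$. By (4), each $\pi_i$ is a sum of $q+e$ squares in $K$. Divide this sum by a summand of least value. The residue of the quotient is $1$ plus a sum of $q+e-1$ squares in $L$, which is nonzero by hypothesis. Thus every $\pi_i$ has class zero, and $j=q\ge\lceil q/2\rceil+1$. Again (5) proves (ii). ∎

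Our upper bounds hold for the values of $e$ that satisfy
$$e=0\qquad\text{or}\qquad1\le e\le\min\{\rho,\ \gamma-q-\lceil(n-k)/2\rceil\}. \tag{6}$$

**Theorem 5.** *For every type the following hold.*

(i) *If $e$ satisfies (6), then $\tau_e\le\lceil(\rho-e)/2\rceil+1$.*

(ii) *If $q=k-1$, then $\tau_0\le d$.*

*For $e=0$, both bounds are achieved by minimum-norm solutions.*

*Proof.* Let $\mathcal Y_1$ and $\mathcal Y_2$ be the orthogonal complements of $\mathcal Y_0$ in $\mathcal Y$ and in $\mathcal R_b$, respectively. Their dimensions are $d$ and $p-q+d$.

If $q=p$, take orthogonal bases $y_1,\dots,y_d$ of $\mathcal Y_1$ and $b_1,\dots,b_d$ of $\mathcal Y_2$. The map that fixes $\mathcal Y_0$ and sends $b_i$ to $\sqrt{b_i^Tb_i/y_i^Ty_i}\;y_i$ is an isometry of $\mathcal R_b$ onto $\mathcal Y$. Applying it to the fixed orthonormal basis of $\mathcal R_b$ and using Lemma 1 proves (ii).

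For (i), we first compute rationally an isometry
$$\mathcal Y\perp\mathcal U\cong\mathbf R^h\perp\mathcal U',\qquad\dim\mathcal U+\dim\mathcal U'=\rho . \tag{7}$$
The choice depends on which term attains the minimum in (2).

* If $\rho=q$, take $\mathcal U=0$, $\mathcal U'=\mathcal Y$, and $h=0$.
* If $\rho=n-1-q$, let $\mathcal U$ be the orthogonal complement of $\mathcal Y$ in $\mathcal R_b\oplus\mathcal R_w$, and take $\mathcal U'=0$ and $h=n-1$.
* If $\rho=p-q+2d$, take $\mathcal U=\mathcal Y_2$, $\mathcal U'=\mathcal Y_1$, and $h=p$. Both sides of (7) are then $\mathcal Y_0\perp\mathcal Y_1\perp\mathcal Y_2$.

Let $c_1,\dots,c_\rho$ be the squared lengths of the vectors in orthogonal bases of $\mathcal U$ and $\mathcal U'$.

If $e\ge1$, we also prepare the additional columns. Let $E$ be the span of the first $2\lfloor w/2\rfloor$ coordinate vectors of $\mathcal R_w$, and let $J$ rotate each consecutive coordinate pair of $E$ through a right angle. The space $\mathcal Z_1=\mathcal Z\cap E$ has codimension at most $w-\gamma+q$ in $E$. By (6), the $J$-invariant space $\mathcal Z_1\cap J\mathcal Z_1$ has dimension at least
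$$2\lfloor w/2\rfloor-2(w-\gamma+q)\ge2e .$$
We can therefore compute rationally nonzero, mutually orthogonal vectors $z_1,Jz_1,\dots,z_e,Jz_e$ in $\mathcal Z$.

Now use Lemma 2 once to write all the $c_i$ and all the $\|z_i\|_2^2$ as sums of two squares. Division of complex numbers gives $c_i/\|z_i\|_2^2=\xi_i^2+\eta_i^2$ for $i\le e$. The vectors $\xi_iz_i+\eta_iJz_i$ then span a subspace $\mathcal Z'\subset\mathcal Z$ with $\mathcal Z'\cong\langle c_1,\dots,c_e\rangle$. For $e=0$, put $\mathcal Z'=0$. Adding $\mathcal U\perp\mathcal Z'$ to both sides of (7) gives a known isometry
$$(\mathcal Y\oplus\mathcal Z')\perp(\mathcal U\perp\mathcal U)\cong\mathbf R^h\perp\langle c_1,c_1,\dots,c_e,c_e\rangle\perp\langle c_{e+1},\dots,c_\rho\rangle .$$

By Lemma 3(i), the right side receives an orthonormal basis after $\lceil(\rho-e)/2\rceil$ further square roots, and $\mathcal U\perp\mathcal U$ receives one without any. Lemma 3(iii) then gives an orthonormal basis $V$ of $\mathcal Y\oplus\mathcal Z'$. Lemma 1 completes the proof. ∎

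**Theorem 6.** *For every type and every $0\le e\le\gamma-q$, the following hold.*

(i) *We have $\tau_e\ge\lceil(\rho-e)/2\rceil$.*

(ii) *If $s=\gamma$, $q\ge2$, $n\ge3q-1$, and $e$ satisfies (6), then $\tau_e\ge\lceil(q-e)/2\rceil+1$.*

(iii) *If $d\ge1$, then $\tau_e\ge1$.*

*Proof.* Argument 1 turns an algorithm into a factorization over a field of small degree. Arguments 2, 3, and 4 supply the data for (i), (ii), and (iii).

*Argument 1.* Fix an algorithm that uses at most $t$ square roots. Let $F_0\subset\mathbf R$ be the countable field generated by its constants and by the entries of the fixed bases of $\mathcal R_b$ and $\mathcal R_w$. Choose real numbers $x=(x_1,\dots,x_M)$ that are algebraically independent over $F_0$, and put $F=F_0(x)$.

Suppose that $B\in F^{(p+w)\times q}$ satisfies
$$\operatorname{rank}(P_bB)=q,\qquad\operatorname{rank}(P_wB)=d . \tag{8}$$
Choose $s-d$ independent vectors of $\mathcal R_w$, with coordinates in $F$, that are orthogonal to the columns of $P_wB$. Use these vectors and the columns of $B$ as the first $\gamma$ rows of $A$, and let the other rows be zero. Then $H=A$, and $A$ has type $(q,s,\gamma)$. Since $P_b$ is injective on $\operatorname{range}(B)$, the chosen vectors span $\mathcal Z$. Hence $\mathcal Y=\operatorname{range}(B)$.

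On this input, all numbers computed by the algorithm lie in a field $K$ with $[K:F]\le2^t$. Let $G$ be the output, and express $V=H^TG$ in the fixed bases. By Lemma 1, $VV^TB=B$. Thus $Q=V^TB$ satisfies
$$Q^TQ=B^TB,\qquad Q\in K^{(q+e)\times q}. \tag{9}$$
We may now regard the $x_i$ as indeterminates. For any field $L\supset F_0$, a compositum of $K$ and $L(x)$ over $F$ has degree at most $2^t$ over $L(x)$, and (9) holds in it.

*Argument 2.* Assume $\rho\ge1$, since otherwise (i) is trivial. By (2),
$$\rho-d=\min\{q-d,\ p-q+\min\{d,w-d\}\}\ge0 .$$
So we can write $\rho-d=\alpha+\beta$ with integers $0\le\alpha\le p-q$ and $0\le\beta\le\min\{d,w-d\}$. Assemble $B$ from the blocks below. Each block occupies its own coordinates and has its own variables. The entries before the semicolon belong to $\mathbf R^p$, and those after it to $\mathbf R^w$.

| Number of blocks | Columns of a block | Squared lengths |
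|---|---|---|
| $\beta$ | $(1,x;0,0)$ and $(-x,1;y,z)$ | $1+x^2$ and $1+x^2+y^2+z^2$ |
| $d-\beta$ | $(1;x)$ | $1+x^2$ |
| $\alpha$ | $(1,x;\ )$ | $1+x^2$ |
| $q-\rho$ | $(1;\ )$ | $1$ |

There are $q$ columns. They occupy $q+\alpha\le p$ coordinates of $\mathbf R^p$ and $d+\beta\le w$ coordinates of $\mathbf R^w$, and they satisfy (8). They are mutually orthogonal, so $B^TB=\operatorname{diag}(T,I_{q-\rho})$ with $T$ diagonal.

Take $L=F_0(\sqrt{-1})$. At the point where every $x$ and $z$ equals $\sqrt{-1}$ and every $y$ equals $1$, the $\rho$ diagonal entries of $T$ vanish and have independent differentials. Lemma 4(i) gives $t\ge\lceil(\rho-e)/2\rceil$.

*Argument 3.* Under the hypotheses of (ii), we have $d=\rho=q\le w$ and $e\le q$. Let
$$B=\begin{bmatrix}I_q\\X\end{bmatrix},$$
where the entries of the $(n-1-q)\times q$ matrix $X$ are the variables. Then (8) holds, and $T=B^TB=I+X^TX$.

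Let $\sigma$ be the least power of two with $\sigma\ge q+e$, so that $\sigma\le2(q+e)-2$. We claim that $\sigma\le n-1-q$. For $e=0$, this follows from $n\ge3q-1$. For $e\ge1$, condition (6) and $\gamma=s\le w$ give $2(q+e)\le w\le n-1-q$.

Take the field $L\supset F_0$ and the matrix supplied by (F3). Keeping $q$ columns and appending zero rows gives a matrix $X_0$ of the same size as $X$ with $X_0^TX_0=-I_q$. Hence $T(X_0)=0$. The differential of $T$ at $X_0$ is
$$D\mapsto X_0^TD+D^TX_0 .$$
It maps $-X_0S/2$ to $S$ for every symmetric $S$. So the entries $T_{ij}$, $i\le j$, have independent differentials at $X_0$. Lemma 4(ii) gives $t\ge\lceil(q-e)/2\rceil+1$.

*Argument 4.* Let $d\ge1$. Take $M=n-1$ and write $x=(f_1;g_1)\in\mathbf R^p\oplus\mathbf R^w$. Extend $f_1$ and $g_1$ to orthogonal bases $(f_i)$ of $F^p$ and $(g_i)$ of $F^w$. Let the columns of $B$ be
$$\left(\frac{f_i}{f_i^Tf_i};\,-\frac{g_i}{g_i^Tg_i}\right)\quad(i\le d),\qquad(f_i;0)\quad(d<i\le q).$$
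Then (8) holds, and both $\mathcal Y$ and $\mathcal Z$ are orthogonal to $x$.

If $t=0$, the first column of $V$ is a unit vector in $F^{n-1}$ orthogonal to $x$. As in Lemma 3(iii), an orthogonal matrix over $F$ maps it to the first coordinate vector. The image of $x$ then has first coordinate zero. Thus $x_1^2+\dots+x_{n-1}^2$ is a sum of $n-2$ squares in $F$, contrary to (F4). ∎

We can now state the main result.

**Theorem 7.** (i) *Let $k\ge3$, $n\ge3k-4$, and $m\ge k-1$, with arbitrary class sizes. Every algorithm that returns a solution of (1) for all $A\in\mathbf R^{m\times n}$ takes at least $\lfloor k/2\rfloor+1$ square roots on some input. An algorithm with rational constants returns a minimum-norm solution for all $A$ using at most this number.*

(ii) *For every type, the number of square roots needed for a minimum-norm solution, and also $\tau_0$, lie between $\lceil\rho/2\rceil$ and $\lceil\rho/2\rceil+1$. If $q=k-1$ and $2d\le\min\{k,n-k+1\}$, both numbers equal*
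$$d=\operatorname{rank}S_b+\operatorname{rank}S_w-\operatorname{rank}S_t .$$

(iii) *If $q\ge2$ and $s=\gamma\ge\lceil(n-k)/2\rceil+2q$, then*
$$\tau_e=\lceil(q-e)/2\rceil+1\qquad\text{for }0\le e\le q .$$

*Proof.* The upper bound in (i) follows from Lemmas 1 and 3(ii), because $\mathcal Y$ is spanned by the images under $\Pi$ of the class indicator vectors, and $\lceil q/2\rceil\le\lfloor k/2\rfloor$. For the lower bound, consider the type $q=s=\gamma=k-1$. It is possible because $n-k\ge2k-4\ge k-1$. Every solution for such data has $k-1$ columns, and Theorem 6(ii) applies with $e=0$.

The first assertion of (ii) combines Theorems 5(i) and 6(i). Under the further hypotheses, $\rho=\min\{k-1,n-k,2d\}\ge2d-1$. Hence Theorems 5(ii) and 6(i) give the same value $d$.

In (iii), the inequality $s\le w$ implies $w\ge4q$. Therefore $\rho=q$ and $n\ge3q-1$, and (6) holds for all $e\le q$. Apply Theorems 5(i) and 6(ii). ∎

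**Corollary 8.** *Let $q\ge2$ and $N\ge3q-2$. Computing an orthonormal basis for the span of $q$ independent vectors in $\mathbf R^N$ requires exactly $\lceil q/2\rceil+1$ square roots in the worst case.*

*Proof.* Lemma 3(ii) gives the upper bound. An orthonormal basis $V$ of $\operatorname{range}(B)$ gives (9) with $e=0$, so Argument 3 applies with $N$ in place of $n-1$. ∎

Two special cases show how the count depends on the data.

* Affinely independent samples have $q=k-1$ and $d=0$. They need no square root beyond constants determined by the class sizes.
* Let $k\ge3$, $n\ge5k-4$, and $m\ge n-k$, and consider the type $(k-1,n-k,n-k)$. Such samples satisfy only $k-1$ independent affine relations. By Theorem 7(iii), a minimum-norm solution already costs $\lfloor k/2\rfloor+1$ square roots, whereas a solution with $2(k-1)$ columns costs exactly one.

## 4. Computation

### 4.1. A new ULDA algorithm

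The algorithm of Theorem 7(i) is as follows.

**Algorithm 1.**
*Input:* data matrix $A$ and class labels. *Output:* a minimum-norm solution $G$ of (1).

1. Form $H$ and $\Pi=H^+H$.
2. Apply the Gram–Schmidt process without normalization to the images under $\Pi$ of the class indicator vectors. Let $y_1,\dots,y_q$ be the nonzero results.
3. If $q\ge2$, apply Lemma 2 to $y_1,y_3,\dots,y_{2r-1}$, where $r=\lfloor q/2\rfloor$.
4. Replace each pair $y_{2i-1},y_{2i}$ by the vectors (3), and normalize $y_q$ if $q$ is odd. Let $V$ have these vectors as columns.
5. Return $G=(H^T)^+V$.

The numbers $f_i,g_i$ in Lemma 2 can be obtained by multiplying linear factors in the $2^r$-dimensional algebra
$$\mathbf R[u_1,\dots,u_r]/(u_1^2-c_1,\dots,u_r^2-c_r).$$
This takes $O(r^24^r)$ rational operations, and the remaining work is polynomial in $m$ and $n$. If step 3 is instead applied to groups of at most $g=\lceil\log_2k\rceil$ vectors, the whole algorithm is polynomial and spends one square root per group.

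**Table 1.** *Upper bounds on the work for a minimum-norm solution.*

| Method | Square roots | Rational operations |
|---|---|---|
| Algorithm 3 of [2] | $n+2\gamma+q$ | polynomial |
| Postponed normalization | $q$ | polynomial |
| Algorithm 1 with groups | $\lceil q/2\rceil+\lceil q/(2g)\rceil$ | polynomial |
| Algorithm 1 | $\lceil q/2\rceil+1$ | polynomial $+\,O(q^22^q)$ |

These counts concern exact arithmetic. We make no claim of greater speed or stability in floating point.

### 4.2. An example

Suppose that step 2 produces four vectors with squared lengths $7,3,11,5$. For $r=2$, the formulas of Lemma 2 are
$$f_1=c_1-c_2+1,\qquad f_2=c_2-c_1+1,\qquad g_1=g_2=-2,\qquad a=4c_1-f_1^2 .$$
The last of these is Heron's formula for sixteen times the squared area of a triangle with sides $\sqrt{c_1},\sqrt{c_2},1$. With $c_1=7$ and $c_2=11$ we get $a=19>0$, so no preliminary scaling is needed, and
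$$7=(3/2)^2+(\sqrt{19}/2)^2,\qquad11=(5/2)^2+(\sqrt{19}/2)^2 .$$
Formula (3) now gives four orthonormal vectors from the three roots $\sqrt{19}$, $\sqrt{7/3}$, and $\sqrt{11/5}$.

### 4.3. Conclusions

For $k\ge3$, $n\ge3k-4$, and $m\ge k-1$, the removal of irrational operations begun in [2] ends at exactly $\lfloor k/2\rfloor+1$ square roots in the worst case. For a prescribed type, the count for a minimum-norm solution is $\lceil\rho/2\rceil$ or $\lceil\rho/2\rceil+1$. We have decided between these values only in the cases covered by Theorems 6(ii) and 7(ii). We also do not know whether the exact worst-case count can be reached with polynomially many rational operations.
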